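# Estimating the Best Piecewise Fit to Noisy Labels: Fewer Samples Than Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random examples are needed to estimate the smallest error a model class can achieve, when nothing is assumed about the feature distribution or the label noise. For unions of $k$ intervals, learning to accuracy $\varepsilon$ takes $\Theta(k/\varepsilon^2)$ examples, and no smaller bound was known for estimation. We show that estimation takes order $k/(\varepsilon^2\log k)$ examples for all $\varepsilon\ge k^{-1/20}$, up to a factor $\min\{\log(1/\varepsilon),\log\log k\}^6$. For fixed accuracy the answer is therefore $\Theta(k/\log k)$. We then extend the fixed-accuracy upper bound to every $k$-piece model on the line with a bounded loss and pieces of bounded pseudo-dimension, which includes segmented regression. Our result also gives the tolerant support-size tester asked for by Ferreira Pinto and Harms.

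## 1 Introduction

When a model fits noisy labels poorly, the cause may be too little data or an inadequate model class. The best error achievable within the class tells these causes apart. The usual way to estimate it is to fit the model, which needs the very data whose value we are trying to judge. Whether a class can be evaluated more cheaply than it can be learned is a question going back to Goldreich et al. (1998) and Kearns & Ron (2000).

Unions of $k$ intervals are the standard test case. With random examples from an unknown distribution, the known bounds at fixed accuracy are $\Omega(k/\log k)$ and $O(k)$ (Blais et al., 2021). Ferreira Pinto & Harms (2023) single out this gap, and Chen et al. (2026b) note that no $o(k)$ bound is known even for deciding whether the best error is zero. A saving cannot be taken for granted, since there is none for halfspaces (Chen et al., 2026a). We close the gap for the harder task of estimating the best error under arbitrary label noise, and we nearly determine the dependence on the accuracy.

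Our contributions are the following.

- We write the best error as a sum of local terms at different scales, and show that every term correcting for a cut is stable (Section 3).
- We use signed weights to sample from windows that typically contain no data, and to reduce the bias of the local terms far below the sampling error (Section 4).
- We prove nearly matching bounds for unions of intervals (Theorems 3 & 4). We also treat general piecewise models (Theorem 5) and support size (Corollary 2).

The proofs are collected in the Appendix.

### 1.1 Related works

If the feature distribution is known, $O(\sqrt k)$ examples suffice to test unions of $k$ intervals at fixed accuracy (Balcan et al., 2012). Blum & Hu (2018) estimate the best error with a number of labels independent of $k$, but their unlabeled pool is linear in $k$. Like them, we cut the line into blocks. Kong & Valiant (2018) estimate the best fit of linear models from sublinear samples, under assumptions on the features.

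**Logarithmic savings** are well understood on unordered discrete domains. Examples include unseen species (Good & Toulmin, 1956; Orlitsky et al., 2016), distances between distributions (Valiant & Valiant, 2011; Jiao et al., 2018) and the Bayes error (Jiao et al., 2017). There the target is a sum over identifiable symbols. In our problem the pieces are hidden, and their boundaries interact. For support size, Ferreira Pinto & Harms (2025) and Wang (2026) determine the cost of non-tolerant testing.

**Borrowed tools.** Estimating a nonsmooth functional through a trigonometric approximation goes back to Lepski et al. (1999). Perturbing Haar coefficients to keep all interval sums accurate is standard in differential privacy (Xiao et al., 2010). Our product kernel is related to multidimensional amplitude estimation (van Apeldoorn, 2021). Lemma 2 rests on the classical Lipschitz property of two-sided reflection (see Kruk et al., 2007), which we reprove. The lower bound is a direct reduction from Canonne et al. (2022).

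### 1.2 Overview of the main results: A logarithmic saving under arbitrary noise

Our first result shows that an estimator can do with $n$ examples about what a learner can do with $n\log k$.

**Theorem 1 (Intervals, Informal).** *For $\varepsilon\ge k^{-1/20}$, estimating the best error of a union of $k$ intervals within $\varepsilon$ takes*
$$\frac{k}{\varepsilon^2\log k}$$
*examples, up to a factor $O((\log\log k)^6)$. For fixed $\varepsilon$ this factor is a constant.*

The saving is not special to binary labels or constant pieces.

**Theorem 2 (Piecewise Models, Informal).** *For fixed accuracy and fixed complexity of each piece, the best risk of a $k$-piece model on the line can be estimated from $O(k/\log k)$ examples.*

## 2 Formulation

Examples $z=(x,y)$ with $x\in\mathbb R$ are drawn independently from an unknown distribution $P$. A base class $\mathcal G$ comes with a loss in $[0,1]$. We work with the *reward* $r(g,z)=1-2\,\mathrm{loss}(g,z)\in[-1,1]$, and assume that $\{r(g,\cdot):g\in\mathcal G\}$ has pseudo-dimension at most $d$, where $d\ge1$.

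A piecewise predictor $h$ with $b(h)$ breakpoints partitions $\mathbb R$ into $b(h)+1$ intervals and uses one member of $\mathcal G$ on each. For a finite signed measure $\nu$ on examples, write $r(h,\nu)=\int r(h,z)\,d\nu(z)$. Our target is
$$\Gamma_k:=\sup_{b(h)\le k}r(h,P),$$
so that the best risk is $(1-\Gamma_k)/2$. To *estimate within $\varepsilon$* means to achieve additive error at most $\varepsilon$ with probability at least $2/3$, for every $P$.

We make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|_1$ is the total variation norm.

**The binary model.** Here $y\in\{-1,+1\}$, the base predictors are the two constants, and $r(h,z)=yh(x)$. Let $\mathrm{opt}_k$ be the best error of a classifier whose positive region is a union of at most $k$ intervals. Then
$$\frac{1-\Gamma_{2k}}2\le \mathrm{opt}_k\le\frac{1-\Gamma_{2k-1}}2. \tag{1}$$

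### 2.1 Ranks and windows

Give each example the *rank* $t=P(X<x)+\xi\,P(X=x)$, with $\xi$ independent and uniform on $[0,1]$. Ranks are uniform on $[0,1]$. The estimator cannot see them, but it can compare them by comparing the pairs $(x,\xi)$.

From now on pieces are intervals of ranks. This does not change $\Gamma_k$: if several pieces share an atom, we can give the whole atom to the one that performs best on it.

We pad the ranks outside $[0,1]$ with dummy examples of unit density and zero reward. In the binary model they have label $0$. The estimator generates these itself. Our data will be two independent Poisson samples $S_1,S_2$ of rate $n$ on the padded line. Each consumes $\mathrm{Poi}(n)$ real examples.

Let $\nu^+_{t,u}$ and $\nu^-_{t,u}$ be the laws of an example conditioned on the *windows* $(t,t+u)$ and $(t-u,t)$. Then
$$\|\nu^\pm_{t,u'}-\nu^\pm_{t,u}\|_1\le 2|u'/u-1|. \tag{2}$$
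In the binary model a measure matters only through its label sums on intervals of ranks. We write
$$\theta_\nu(I):=\int y\,\mathbf 1\{t\in I\}\,d\nu,\qquad \|\nu\|_{\rm int}:=\sup_{I}|\theta_\nu(I)|.$$

## 3 Impacts of Cutting the Line

In this section we reduce $\Gamma_k$ to averages of quantities that each depend on one or two windows.

### 3.1 Pricing the breakpoints

The budget $k$ couples distant parts of the line, so we replace it with a price $\lambda\ge0$:
$$V_\lambda(\nu):=\sup_h\,[\,r(h,\nu)-\lambda b(h)\,],\qquad f(\tau):=V_{\tau/k}(P).$$

**Lemma 1.** *We have $\Gamma_j-\Gamma_{j-1}\le 2/(j+1)$. Moreover, $f(\tau)+\tau\ge\Gamma_k$ for all $\tau\ge0$, and some $\tau^*\in[0,2]$ satisfies $f(\tau^*)+\tau^*\le\Gamma_k+4/k$.*

### 3.2 The gain from a cut

Let $\nu^-$ and $\nu^+$ be finite signed measures carried by the ranks strictly to the left and strictly to the right of a point. Optimizing the two sides separately gains
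$$J_\lambda(\nu^-,\nu^+):=V_\lambda(\nu^-)+V_\lambda(\nu^+)-V_\lambda(\nu^-+\nu^+).$$
This lies in $[0,\lambda]$, because joining two predictors costs at most one breakpoint.

An error in the interval sums can affect $V_\lambda$ once for every breakpoint. Our first observation is: **These errors do not accumulate in $J_\lambda$.**

**Lemma 2.** *In the binary model, for $\lambda,\lambda'\ge0$,*
$$|J_\lambda(\nu^-,\nu^+)-J_{\lambda'}(\tilde\nu^-,\tilde\nu^+)|\le 2|\lambda-\lambda'|+2\|\nu^--\tilde\nu^-\|_{\rm int}+2\|\nu^+-\tilde\nu^+\|_{\rm int}.$$

### 3.3 Summing over scales

We cut the line finely and then subtract the gains, one scale at a time.

**Lemma 3.** *Let $u>0$, let $u_j=2^ju$, and let $j_*\ge0$ be an integer. Then*
$$\left|V_\lambda(P)-\int_0^1\Big[V_{\lambda/u}(\nu^+_{t,u})-\frac12\sum_{j=0}^{j_*-1}J_{\lambda/u_j}(\nu^-_{t,u_j},\nu^+_{t,u_j})\Big]dt\right|\le u+\frac{\lambda}{u_{j_*}}.$$

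## 4 Estimating with Signed Weights

Each term of Lemma 3 is an average over many windows. We can therefore afford a variance of $k^c$ in each window, provided the bias is small.

**Definition 1 (Simulation).** A random pair $(W,A)$, with $W$ real, *simulates* a random object $A^*$ *with error $\delta$* if $|\mathbb E[W\,G(A)]-\mathbb E\,G(A^*)|\le\delta$ for every measurable $G$ with $|G|\le1$.

The weight $W$ may be negative. The estimator computes $(W,A)$, while $A^*$ appears only in the analysis.

### 4.1 The empirical measure

We compare measures after allowing an error of $\delta$ on each piece:
$$\rho_\delta(\nu,\nu'):=\sup_h\big(|r(h,\nu)-r(h,\nu')|-\delta(b(h)+1)\big)_+ .$$
Writing $\rho=\rho_\delta(\nu,\nu')$, the definition gives, for $\lambda\ge\delta$,
$$V_{\lambda+\delta}(\nu)-\delta-\rho\le V_\lambda(\nu')\le V_{\lambda-\delta}(\nu)+\delta+\rho. \tag{3}$$
In the binary model, $\rho=0$ whenever $\|\nu-\nu'\|_{\rm int}\le\delta$. Conversely, the indicator of an interval equals $(h+1)/2$ for some $h$ with $b(h)\le2$, so
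$$\|\nu-\nu'\|_{\rm int}\le2\delta+\rho. \tag{4}$$

**Lemma 4.** *If $\hat\nu$ is the empirical measure of $M$ independent draws from $\nu$, then $(\mathbb E\,\rho_\delta(\nu,\hat\nu)^2)^{1/2}\le Cd/(M\delta)$.*

### 4.2 Sampling from a nearly empty window

When $n\ll k$, a window of mass $1/k$ usually contains no example. Since the marginal is unknown, we cannot even locate its far end. Signed weights solve both problems.

**Lemma 5.** *Let $\mu=nu$ and $L\ge40$, with $\sqrt{\mu L}\ge10$. Let $M\le\frac12\max\{\mu,\sqrt{\mu L}\}$ be a positive integer. There is a procedure that, given $S_1,S_2$ and an independent point of rank $t$, outputs a weight $W$ and $M$ examples, with*
$$|W|\le C(1+\sqrt\mu)\,e^{26L}.$$
*Its output simulates the following experiment with error zero: draw a length $U$, then draw $M$ independent examples from $\nu^+_{t,U}$. The length satisfies*
$$\mathbb E|U/u-1|\le C/\sqrt{\mu L}.$$
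*The procedure uses ranks only through comparisons, and reads only examples between $t$ and the $\lceil8\mu\rceil$-th point of $S_2$ after $t$. The same holds to the left of $t$.*

### 4.3 Sharpening the empirical measure

With $M$ examples, the empirical interval sums have error of order $M^{-1/2}$. Weights of size $e^H$ improve this by almost $\sqrt H$, on all intervals at once.

**Lemma 6.** *Consider the binary model, and let $C\le H\le M$ and $\delta=C\log^3H/\sqrt{MH}$. There is a procedure that reads the order and labels of $M$ independent draws from any $\nu$ with atomless ranks, and outputs $(W,\nu')$ with $|W|\le e^H$. Here $\nu'$ is a signed measure supported on the sampled ranks. The pair simulates, with error $\delta$, a random measure $\nu^*$ satisfying $\mathbb E\,\rho_\delta(\nu,\nu^*)\le\delta$.*

Running the two procedures in sequence gives our main tool.

**Corollary 1.** *Consider the binary model. Let $\mu=nu$, suppose $\min\{L,\sqrt{\mu L}\}\ge C$, and put*
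$$\delta(\mu):=\frac{C\log^3\min\{L,\sqrt{\mu L}\}}{\sqrt{\mu L}}.$$
*From the examples read in Lemma 5 one can compute $(W,\nu')$ with $|W|\le C(1+\sqrt\mu)e^{27L}$. This pair simulates, with error $\delta(\mu)$, a measure $\nu^*$ satisfying $\mathbb E\,\rho_{\delta(\mu)}(\nu^+_{t,u},\nu^*)\le\delta(\mu)$. The same holds for $\nu^-_{t,u}$.*

## 5 How Many Examples Does Estimation Take?

### 5.1 Unions of intervals

We take $L\asymp\log k$ and apply Corollary 1 at every scale of Lemma 3. Longer windows hold more examples. By Lemma 2, their larger number of breakpoints does no harm. Hence: **The errors decrease geometrically across scales, and the finest scale sets the sample size.**

**Theorem 3.** *Let $k\ge2$ and $k^{-1/20}\le\varepsilon\le1/2$, and put $\ell=\log(2+\min\{1/\varepsilon,\log k\})$. Then $\mathrm{opt}_k$ can be estimated within $\varepsilon$ from*
$$O\!\left(\frac{k\,\ell^6}{\varepsilon^2\log k}\right)$$
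*examples. For every $\varepsilon\in(0,1/2]$, $O\big(k\log^6(1/\varepsilon)/(\varepsilon^2\log k)\big)$ examples suffice.*

In the other direction: **No estimator saves more than a factor of order $\log k$.**

**Theorem 4.** *For $k\ge C$ and $\varepsilon\le c$, estimating $\mathrm{opt}_k$ within $\varepsilon$ requires $\Omega(k/(\varepsilon^2\log k))$ examples.*

### 5.2 General piecewise models

Lemma 5 places no restriction on the labels or the loss. Using it at a single scale gives the following.

**Theorem 5.** *For every model of Section 2, every $k\ge2$ and every $\varepsilon\in(0,1/2]$, the best risk with $k$ breakpoints can be estimated within $\varepsilon$ from $O\big(d^2k/(\varepsilon^5\log k)\big)$ examples.*

This covers piecewise constant classifiers with any number of labels. It also covers piecewise polynomial regression of bounded degree, with responses in $[0,1]$, predictions clipped to $[0,1]$, and squared or absolute loss.

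### 5.3 Support size

Ferreira Pinto & Harms (2025, Section 1.4) ask whether support size $k$ can be tested tolerantly, with no promise on the true support, from $(k/\log k)\cdot\widetilde O((\varepsilon-\varepsilon')^{-2})$ samples. Here $\varepsilon'<\varepsilon$ are the two distance thresholds. Theorem 3 shows that it can.

**Corollary 2.** *For any distribution on $\mathbb N$, its total variation distance to the set of distributions with at most $k$ support points can be estimated within $\varepsilon$ from $O\big(k\log^6(1/\varepsilon)/(\varepsilon^2\log k)\big)$ samples.*

## 6 Takeaways and Conclusion

We showed that a piecewise model on the line can be evaluated from a sample too small to learn it, whatever the label noise.

**Fixed accuracy.** For unions of $k$ intervals and small fixed $\varepsilon$, estimation takes $\Theta(k/\log k)$ examples, while learning takes $\Theta(k)$. Most pieces of the best classifier need never be observed.

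**High accuracy.** The saving persists when $\varepsilon$ is polynomially small in $k$. In this regime our bounds differ by a factor $O((\log\log k)^6)$, which we have not removed.

# Appendix

Section A proves the results in the order they were stated. Section B discusses what remains open.

## A Proofs

### Proof for Lemma 1

Among $j+1$ pieces, one has mass at most $1/(j+1)$. Merging it into a neighbor loses at most $2/(j+1)$ in reward. This proves the first claim. The bound $f(\tau)+\tau\ge\Gamma_k$ follows from the definition of $f$.

Take predictors $h,h'$ with exactly $a$ and $a'$ distinct breakpoints in $(0,1)$, where $a\le k<a'$. Redundant breakpoints are allowed. Put $q=a'-a$. The number of breakpoints of $h'$ in $(0,t]$, minus that of $h$, goes from $0$ to $q$ by jumps of size at most one. Hence $(0,1]$ splits into $q$ consecutive blocks, each holding exactly one more breakpoint of $h'$ than of $h$.

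Use $h'$ on $k-a$ cyclically consecutive blocks and $h$ on the others. The result has at most $k+2$ breakpoints. Averaging over the $q$ starting blocks gives
$$\frac{a'-k}{q}\,r(h,P)+\frac{k-a}{q}\,r(h',P)\le\Gamma_{k+2}\le\Gamma_k+\frac4k.$$
So the least concave majorant $\bar\Gamma$ of $(\Gamma_j)_{j\ge0}$ satisfies $\bar\Gamma(k)\le\Gamma_k+4/k$.

Let $\tau^*/k\ge0$ be the slope of a supporting line of $\bar\Gamma$ at $k$. Then $f(\tau^*)+\tau^*\le\bar\Gamma(k)$. Since $f\ge-1$ and $\bar\Gamma\le1$, we have $\tau^*\le2$. ∎

### Proof for Lemma 2

Let $t$ be the cut. Define $V^{(+)}$ and $V^{(-)}$ like $V_\lambda$, but with the constraint $h(t)=+1$ or $h(t)=-1$. Then $V_\lambda=\max\{V^{(+)},V^{(-)}\}$, and each constrained value is additive across the cut. Put $s=V^{(+)}-V^{(-)}$. Using $\max\{a,b\}=(a+b+|a-b|)/2$,
$$J_\lambda(\nu^-,\nu^+)=\tfrac12\big(|s(\nu^-)|+|s(\nu^+)|-|s(\nu^-)+s(\nu^+)|\big).$$
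This is 1-Lipschitz in each value of $s$. Let $e=|\lambda-\lambda'|$. By symmetry, it suffices to show that replacing $(\lambda,\nu^-)$ by $(\lambda',\tilde\nu^-)$ changes $s$ by at most $e+2\|\nu^--\tilde\nu^-\|_{\rm int}$.

The four suprema involved can be approximated arbitrarily well by predictors that are constant on the cells of one finite interval partition. Fix such a partition. Let $\theta_1,\dots,\theta_N$ and $\tilde\theta_1,\dots,\tilde\theta_N$ be the label sums of its cells to the left of $t$.

Let $V_i^{(\pm)}$ be the best value on the first $i$ cells when the label after cell $i$ is prescribed. Then $V_0^{(\pm)}=0$ and
$$V_i^{(\pm)}=\max\{V_{i-1}^{(\pm)}\pm\theta_i,\ V_{i-1}^{(\mp)}\mp\theta_i-\lambda\}.$$
So $s_i=V_i^{(+)}-V_i^{(-)}$ is the projection of $s_{i-1}+2\theta_i$ onto $[-\lambda,\lambda]$. Likewise, $\tilde s_i$ is the projection of $\tilde s_{i-1}+2\tilde\theta_i$ onto $[-\lambda',\lambda']$.

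Let $i\ge0$ be the last index with $s_i\le\tilde s_i+e$. For $j>i$ we have $s_j>-\lambda$ and $\tilde s_j<\lambda'$. Therefore $s_j\le s_{j-1}+2\theta_j$ and $\tilde s_j\ge\tilde s_{j-1}+2\tilde\theta_j$. Summing,
$$s_N-\tilde s_N\le e+2\sum_{j>i}(\theta_j-\tilde\theta_j)\le e+2\|\nu^--\tilde\nu^-\|_{\rm int}.$$
Exchanging the two sequences gives the other direction. ∎

### Proof for Lemma 3

Define
$$\Psi(u)=\frac1u\int_{\mathbb R}V_\lambda(P|_{(t,t+u)})\,dt.$$
This is the expected sum of $V_\lambda$ over the cells of a uniformly shifted grid of spacing $u$. Each cut in $(0,1)$ gains between $0$ and $\lambda$, and the other cuts gain nothing. On average $1/u$ cuts fall in $(0,1)$, so
$$0\le\Psi(u)-V_\lambda(P)\le\lambda/u.$$
The definition of $J$ and the identity $V_\lambda(u\nu)=uV_{\lambda/u}(\nu)$ give
$$\Psi(u)-\Psi(2u)=\frac12\int_0^1J_{\lambda/u}(\nu^-_{t,u},\nu^+_{t,u})\,dt,\qquad \Psi(u)=\int_{-u}^1V_{\lambda/u}(\nu^+_{t,u})\,dt.$$
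Sum the first identity over the scales $u_0,\dots,u_{j_*-1}$. In the second, the range $[-u,0]$ contributes at most $u$ in absolute value. ∎

### Proof for Lemma 4

Consider predictors with at most $b$ breakpoints on $N=10d(b+1)$ examples with fixed thresholds. There are at most $(e(1+10d))^{b+1}$ ways to split the examples into consecutive groups. For each split, Sauer's lemma and concavity of the logarithm allow at most $(11e)^{d(b+1)}$ threshold patterns. The total is at most $(11e)^{2d(b+1)}<2^N$. So the pseudo-dimension is less than $10d(b+1)$.

For a $[-1,1]$-valued class of pseudo-dimension $D$, the uniform deviation of $M$-sample averages is at most $C\sqrt{(D+s)/M}$ with probability at least $1-e^{-s}$ (Li et al., 2001). Take $s=(b+1)v$ with $v\ge1$ and sum over $b$. It follows that
$$Z:=\sup_h\frac{|r(h,\nu)-r(h,\hat\nu)|}{\sqrt{d(b(h)+1)/M}}$$
satisfies $\mathbb P(Z^2>Cv)\le2e^{-v}$, and hence $\mathbb EZ^4\le C$. Finally,
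$$\rho_\delta(\nu,\hat\nu)\le\sup_{a\ge0}\big(Z\sqrt{da/M}-\delta a\big)=\frac{Z^2d}{4M\delta}.\qquad∎$$

The same deviation bound shows that the empirical optimum estimates $\Gamma_k$, or $\mathrm{opt}_k$, from $O(dk/\varepsilon^2)$ examples. We call this the *plug-in bound*.

### Proof for Lemma 5

**The kernel.** Put $s_0=\sqrt\mu$, $R=\sqrt L$, $i_1=\lceil8\mu\rceil$ and $\sigma(x)=(\sin x/x)^6$.

- If $\mu\le L$, set $\varphi(s)=\sin^{2M}(\pi s/(2s_0))$ and $i_0=0$.
- If $\mu>L$, set $\varphi=1$ and $i_0=M$.

Define the even nonnegative function
$$\kappa(s)=\big[\sigma(R(s-s_0))+\sigma(R(s+s_0))\big]\varphi(s).$$
The function $\sigma$ is the characteristic function of a variable in $[-6,6]$. In the first case, $\varphi$ has frequencies at most $\pi M/s_0\le\pi R$ in absolute value, and its coefficients have total modulus one. Hence
$$\kappa(s)=\int\cos(\omega s)\,d\alpha(\omega)$$
for a real signed measure $\alpha$ on $[-10R,10R]$ with $\|\alpha\|_1\le2$.

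**An unbiased estimate of the kernel.** Let $Q_j$ have the Gamma distribution with shape $j+1/2$ and scale one. If $N\sim\mathrm{Poi}(v)$, then $Q_N$ has the law of $(\sqrt v+\mathcal N(0,1/2))^2$. This is the Poisson mixture representation of the noncentral chi-square distribution. Consequently
$$\mathbb E\cos(\omega\sqrt{Q_N})=e^{-\omega^2/4}\cos(\omega\sqrt v).$$
Define $\beta_j=\int e^{\omega^2/4}\,\mathbb E\cos(\omega\sqrt{Q_j})\,d\alpha(\omega)$. Then
$$|\beta_j|\le2e^{25L},\qquad \sum_{j\ge0}\beta_j\frac{e^{-v}v^j}{j!}=\kappa(\sqrt v). \tag{5}$$
In the first case $\kappa(\sqrt v)=O(v^M)$ as $v\to0$. So (5) forces $\beta_j=0$ for $j<M$.

**The procedure.** Let
$$w(v)=\mathbb P(i_0\le\mathrm{Poi}(v)<i_1),\qquad A_0=\int_0^\infty w(v)\kappa(\sqrt v)\,dv.$$
Choose $i$ uniformly in $\{i_0,\dots,i_1-1\}$, and end the window at the $(i+1)$-st point of $S_2$ after $t$. Let $N$ be the number of points of $S_1$ in the window, and set
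$$W=(i_1-i_0)\beta_N/A_0.$$
If $W\ne0$, the window has $i+N\ge M$ interior points in both cases. Output $M$ of them, chosen uniformly and in random order. If $W=0$, the examples output are irrelevant.

Let $v$ be $n$ times the length of the window. It has density $w(v)/(i_1-i_0)$. Given $(i,v)$, the count $N$ is $\mathrm{Poi}(v)$. Given $(i,v,N)$, the randomly ordered interior points are independent draws from $\nu^+_{t,v/n}$. By (5), the output simulates the stated experiment exactly, where $nU$ has the probability density $w(v)\kappa(\sqrt v)/A_0$.

**Concentration.** Substitute $v=s^2$. If $|s-s_0|\le1/R$, then $s^2\in[0.81\mu,1.21\mu]$. Markov's inequality, together with Chebyshev's inequality in the second case, gives $w(s^2)\ge1/2$. In the first case we also have
$$\varphi(s)\ge1-M\Big(\frac{\pi}{2s_0R}\Big)^2\ge\frac12.$$
Thus $A_0\ge cs_0/R$. Since $(1+\mu)R/s_0\le L(1+\sqrt\mu)$, the bound on $|W|$ follows from (5).

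For $s\ge0$ put $x=R|s-s_0|$. Then
$$\kappa(s)\le2\min\{1,x^{-6}\},\qquad s\le s_0(1+x),\qquad |s^2-s_0^2|\le s_0x(2+x)/R.$$
Therefore
$$\mathbb E|nU-\mu|\le\frac{Cs_0^2}{A_0R^2}\int_0^\infty x(1+x)(2+x)\min\{1,x^{-6}\}\,dx\le\frac{Cs_0}R.$$
Dividing by $\mu$ completes the proof. ∎

### Proof for Lemma 6

Choose large constants $C_1$ and $C_2$, in this order. Let $m$ be the largest power of two with $C_2m\log m\le H$. Let $M_1$ be the largest multiple of $m$ with $(C_1+1)M_1\le M$. Then $m\asymp H/\log H$ and $M_1\asymp M$. We may assume that $m$ and $M_1/(m\log m)$ exceed any required constant. Put
$$\eta=(M_1m)^{-1/2},\qquad p=m^2\eta.$$
It suffices to prove the lemma with $\delta=C\eta\log^{5/2}m$.

**The pilot sample.** Let $\hat\nu$ be the empirical measure of the first $M_1$ examples. Split the line into intervals $I_1,\dots,I_m$ by cutting after every $(M_1/m)$-th of these examples except the last. Let $t_c$ be the rank of the last pilot example in $I_c$. We claim that, with probability at least $1-m^{-9}$,
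$$|\theta_\nu(I)-\theta_{\hat\nu}(I)|\le w_0:=C\eta\sqrt{\log m}\quad\text{for every interval $I$ contained in some $I_c$.} \tag{6}$$

To see this, split the line deterministically into $m/2$ intervals of $\nu$-mass $2/m$. By Chernoff's bound, all their counts are within $C\sqrt{(M_1/m)\log m}$ of $2M_1/m$, and so exceed $M_1/m$. Condition on these counts and apply the uniform deviation bound to the subintervals of each deterministic interval. Together with the count bound, this controls every label-sum error inside such an interval by $C\eta\sqrt{\log m}$. Suitable constants make the total failure probability at most $m^{-9}$. No $I_c$ contains a whole deterministic interval, so it meets at most two of them. This proves (6).

**Correcting the cells.** Put $e_c=\theta_\nu(I_c)-\theta_{\hat\nu}(I_c)$. Let $\chi_1,\dots,\chi_m\in\{0,\pm1\}^m$ be the Haar basis, including the constant vector, and let $|\chi_l|$ denote support size. With $a_l=\langle\chi_l,e\rangle$, we have $e=\sum_l a_l\chi_l/|\chi_l|$. We use two facts.

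- Each coordinate lies in the support of $1+\log_2m$ basis vectors.
- A sum of consecutive coordinates of $\sum_lx_l\chi_l/|\chi_l|$ has modulus at most $(1+\log_2m)\max_l|x_l|$. Indeed, at each level at most two vectors contribute, each at most $|x_l|/2$.

For $\zeta\in[-\frac12,\frac12)^m$, form $\nu_\zeta$ from $\hat\nu$ by adding, at each rank $t_c$, an example with label $+1$ and signed mass $\sum_lp\zeta_l\chi_l(c)/|\chi_l|$. Then
$$\|\nu_\zeta-\hat\nu\|_1\le mp=m^3\eta. \tag{7}$$
Under (6), $|a_l|\le mw_0\le p/4$. The measure $\nu_{a/p}$ has the correct label sum on every $I_c$. An interval meets at most two cells partially, so $\|\nu_{a/p}-\nu\|_{\rm int}\le4w_0$.

**The simulated measure.** Put $D=\lceil m^2/\log^{3/2}m\rceil$ and $q=\lceil10\log m\rceil$. Let $K$ be the probability density on $\mathbb R/\mathbb Z$ proportional to
$$\Big(\frac{\sin\pi Dx}{D\sin\pi x}\Big)^{2q}.$$
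This expression is a nonnegative trigonometric polynomial of degree at most $qD$, with value one at zero. So its integral is at least $1/(2qD+1)\ge m^{-3}$. For $1/D\le|x|\le1/2$ it is at most $4^{-q}\le m^{-13}$. Thus $K$ puts mass at most $m^{-10}$ outside $[-1/D,1/D]$.

Let $\xi_1,\dots,\xi_m$ be independent with density $K$. Define $\nu^*=\nu_\zeta$ with $\zeta=a/p+\xi$ modulo one. Except with probability $2m^{-9}$, (6) holds and every $|\xi_l|\le1/D$. In that case no coordinate wraps around, and
$$\|\nu^*-\nu\|_{\rm int}\le4w_0+(1+\log_2m)\,p/D\le\delta,$$
so $\rho_\delta(\nu,\nu^*)=0$. In all cases, (7) gives $\rho_\delta(\nu,\nu^*)\le\rho_\delta(\nu,\hat\nu)+m^3\eta$. Lemma 4, the bound $1/(M_1\delta)\le m\eta$ and Cauchy–Schwarz now give
$$\mathbb E\,\rho_\delta(\nu,\nu^*)\le\sqrt{2m^{-9}}\,(Cm\eta+m^3\eta)\le\delta.$$

**The weight.** Expand
$$\prod_lK(x_l)=\sum_\gamma\hat K_\gamma e^{2\pi\mathrm i\langle\gamma,x\rangle}.$$
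The sum runs over at most $m^{3m}$ integer vectors with $\|\gamma\|_\infty\le qD$, and $|\hat K_\gamma|\le1$. Let $\omega_\gamma$ be the function equal to $(2\pi/p)\sum_l\gamma_l\chi_l(c)$ on $I_c$. Then
$$\int\omega_\gamma\,d(\theta_\nu-\theta_{\hat\nu})=\frac{2\pi\langle\gamma,a\rangle}p,\qquad \|\omega_\gamma\|_\infty^2\le CM_1m\log m.$$

Draw $\zeta$ uniformly and output $\nu'=\nu_\zeta$. For the moment, suppose we have $N\sim\mathrm{Poi}(M_1)$ further examples $(t'_j,y'_j)$, and set
$$W_0=\operatorname{Re}\sum_\gamma\hat K_\gamma\exp\Big(2\pi\mathrm i\langle\gamma,\zeta\rangle+\mathrm i\!\int\omega_\gamma\,d\theta_{\hat\nu}\Big)\prod_{j=1}^N\Big(1-\frac{\mathrm i\,y'_j\,\omega_\gamma(t'_j)}{M_1}\Big).$$
By the Poisson generating function, the product has mean $\exp(-\mathrm i\int\omega_\gamma\,d\theta_\nu)$ given the pilot sample. Hence
$$\mathbb E[W_0\mid\text{pilot},\zeta]=\prod_lK(\zeta_l-a_l/p).$$
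So $(W_0,\nu')$ simulates $\nu^*$ exactly.

Since $|1-\mathrm ix|\le e^{x^2/2}$,
$$|W_0|\le m^{3m}\exp(CNm\log m/M_1)\le e^{3M_1+CN},$$
where $C$ does not depend on $C_1$ or $C_2$. Output $W=W_0\mathbf 1\{N\le C_1M_1\}$, which needs at most $M$ examples in total. For $C_1$ large, the truncation introduces an error of at most
$$e^{(3-C_1)M_1}\,\mathbb Ee^{(C+1)N}\le e^{-M_1}\le\delta.$$
Finally, $|W|\le\exp((3+CC_1)m\log m)\le e^H$ for $C_2$ large. ∎

### Proof for Corollary 1

Take $M=\lfloor\frac12\max\{\mu,\sqrt{\mu L}\}\rfloor$ and $H=\frac14\min\{L,\sqrt{\mu L}\}$. Then $H\le M$ and $MH\ge\mu L/16$. Feed the examples from Lemma 5 into Lemma 6 and multiply the two weights.

For $|G|\le1$, the conditional mean of the second weight times $G(\nu')$ is a bounded function of the $M$ examples. Lemma 5 evaluates its weighted expectation exactly. So the composition simulates, with the error $\delta$ of Lemma 6, a measure $\nu^*$ with $\mathbb E\,\rho_\delta(\nu^+_{t,U},\nu^*)\le\delta$.

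By (2), replacing $U$ with $u$ adds at most $2\,\mathbb E|U/u-1|\le C/\sqrt{\mu L}$ to this expectation. Since $\rho_\delta$ is nonincreasing in $\delta$, enlarging the constant proves the claim. ∎

### Proof for Theorem 3

The plug-in bound covers bounded $k$. It also proves the second claim when $\varepsilon<k^{-1/20}$, because then $\log k\le20\log(1/\varepsilon)$. In the remaining range the second claim follows from the first.

By (1) and Lemma 1, it suffices to estimate $\Gamma_k$ within $C\varepsilon$, for large $k$ and for $\varepsilon$ below a small constant with $\varepsilon=\Omega(k^{-1/20})$. We then double $k$ and rescale $\varepsilon$. Set
$$L=10^{-4}\log k,\qquad n=\frac{k\ell^6}{\varepsilon^2L},\qquad j_*=\lceil\log_2(1/\varepsilon)\rceil,\qquad u_j=\frac{2^j}k,\qquad \delta_j=\delta(nu_j).$$
We have $\sqrt{nu_jL}=2^{j/2}\ell^3/\varepsilon$ and $\log\min\{L,\ell^3/\varepsilon\}\le4\ell$. So Corollary 1 applies at every scale, and
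$$\sum_{j<j_*}\delta_j\le C\varepsilon\sum_{j\ge0}\frac{(4\ell+j)^3}{\ell^3\,2^{j/2}}\le C\varepsilon. \tag{8}$$

**The estimator.** Draw $S_1$, $S_2$ and $\lceil\sqrt k\rceil$ further examples, called anchors. At an anchor of rank $t$, run Corollary 1 on both sides at each scale $u_j$ with $j<j_*$, using fresh internal randomness. Call the outputs $(W_j^\pm,\nu_j^\pm)$.

For $\tau$ in the grid $\{\delta_0+i\varepsilon:0\le i\le\lceil2/\varepsilon\rceil\}\subset[0,3]$, compute
$$Z_\tau=W_0^+\min\{V_\tau(\nu_0^+),1\}-\frac12\sum_{j<j_*}W_j^-W_j^+\,J_{\tau/2^j}(\nu_j^-,\nu_j^+).$$
This depends on the ranks only through their order. Let $\hat f(\tau)$ be the average of $Z_\tau$ over the anchors. Output $\min_\tau[\hat f(\tau)+\tau]$.

**Bias.** Define
$$T(\tau)=\int_0^1V_\tau(\nu^+_{t,u_0})\,dt,\qquad D(\tau)=\frac12\sum_{j<j_*}\int_0^1J_{\tau/2^j}(\nu^-_{t,u_j},\nu^+_{t,u_j})\,dt.$$
Lemma 3 gives $|f-(T-D)|\le C\varepsilon$ on $[0,4]$. Lemma 2 shows that $D$ is 2-Lipschitz.

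In the binary model $V_\tau\ge0$ for every signed measure, and $V_\tau\le1$ for probability measures. By Corollary 1 and (3), the first term of $Z_\tau$ therefore has mean in
$$[\,T(\tau+\delta_0)-3\delta_0,\ T(\tau-\delta_0)+3\delta_0\,].$$

Given $t$, the left and right outputs are independent. Each defines a signed law within $\delta_j$ of a probability law in $\|\cdot\|_1$. Hence their product simulates the corresponding independent pair with error $2\delta_j+\delta_j^2$. By (4), each simulated measure is within $3\delta_j$ of its window in expected $\|\cdot\|_{\rm int}$. Lemma 2, the bound $0\le J\le3$ and (8) show that the subtracted term of $Z_\tau$ has mean within $C\varepsilon$ of $D(\tau)$. Combining these bounds,
$$f(\tau+\delta_0)-C\varepsilon\le\mathbb EZ_\tau\le f(\tau-\delta_0)+C\varepsilon. \tag{9}$$

**Variance.** Since $nu_j\le2\ell^6/\varepsilon^3$,
$$|Z_\tau|\le B:=\varepsilon^{-3}e^{54L}(\log k)^C.$$
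Also $n\ge k/L$ and $u_j\le k^{-3/4}$. A procedure reads beyond distance $k^{-1/2}$ from its anchor only if a $\mathrm{Poi}(nk^{-1/2})$ count is at most $8nk^{-3/4}$. For large $k$, the probability that this happens at any anchor and scale is at most $\exp(-k^{1/3})$.

For the analysis, set an anchor's $Z_\tau$ to zero when this happens at that anchor. Its mean changes by $o(\varepsilon)$. Given their ranks, two anchors more than $2k^{-1/2}$ apart now produce independent values. The ranks are independent, and are closer than this with probability at most $4k^{-1/2}$. So the modified average has variance at most $5B^2k^{-1/2}$.

Apply Chebyshev's inequality and a union bound over the grid. We obtain $|\hat f(\tau)-\mathbb EZ_\tau|\le2\varepsilon$ for all grid points, except with probability
$$C\varepsilon^{-9}e^{108L}(\log k)^Ck^{-1/2}+o(1)=o(1).$$
Here we used $\varepsilon^{-9}=O(k^{0.45})$ and $e^{108L}\le k^{0.011}$.

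**Conclusion.** On this event, (9) and Lemma 1 give $\hat f(\tau)+\tau\ge\Gamma_k-C\varepsilon$ at every grid point. Some grid point has $\tau-\delta_0\in[\tau^*,\tau^*+\varepsilon]$. Since $f$ is nonincreasing, at that point
$$\hat f(\tau)+\tau\le f(\tau^*)+\tau^*+C\varepsilon\le\Gamma_k+C\varepsilon.$$
Finally, abort if $S_1$ and $S_2$ together need more than $100n$ real examples. This has probability at most $1/50$, so a fixed sample of size $O(n)$ suffices. ∎

### Proof for Theorem 4

Canonne et al. (2022) prove a lower bound of order $(k/\log k)(\varepsilon_1/\varepsilon_2^2)^2$ for tolerant identity testing on $[k]$ with thresholds $\varepsilon_1<\varepsilon_2$. We use the following special case. There are a constant $c_0\in(0,1/2]$ and a known distribution $q$ on $[k]$ such that, for small $\gamma$, distinguishing $\|p-q\|_1\le c_0\gamma$ from $\|p-q\|_1\ge\gamma$ needs $\Omega(k/(\gamma^2\log k))$ samples of $p$.

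Draw $y$ uniformly from $\{-1,+1\}$. Draw $x$ from $p$ if $y=+1$, and from $q$ otherwise. Every subset of $[k]$ is cut out by at most $k$ intervals, so
$$\mathrm{opt}_k=\frac12\sum_i\min\{p_i,q_i\}=\frac12-\frac{\|p-q\|_1}4.$$
With $\gamma=20\varepsilon$, the two cases differ in $\mathrm{opt}_k$ by more than $2\varepsilon$. An estimator therefore distinguishes them. ∎

### Proof for Theorem 5

If $k$ is bounded or $d/\varepsilon^3>\log k$, the plug-in bound suffices. Otherwise we may assume that $\varepsilon$ is below a small constant. Set
$$L=10^{-4}\log k,\qquad u=\frac1{\varepsilon k},\qquad M=\lceil d/\varepsilon^3\rceil,\qquad \mu=\frac{4M^2}L,\qquad n=\frac\mu u.$$
Then $n=O(d^2k/(\varepsilon^5\log k))$.

At each anchor run Lemma 5 on the right, and let $\hat\nu$ be the empirical measure of its $M$ examples. Put $Z_\tau=W\,V_{\tau\varepsilon}(\hat\nu)$.

In the simulated experiment, Lemma 4 gives $\mathbb E\,\rho_{\varepsilon^2}(\nu^+_{t,U},\hat\nu)\le C\varepsilon$. Also $\mathbb E|U/u-1|\le C/M\le C\varepsilon$. Apply (2), then (3) with $\delta=\varepsilon^2$, then Lemma 3 with $j_*=0$. For $\tau\in[\varepsilon,3]$ this yields
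$$f(\tau+\varepsilon)-C\varepsilon\le\mathbb EZ_\tau\le f(\tau-\varepsilon)+C\varepsilon,$$
which is (9) with $\delta_0=\varepsilon$.

Moreover, $|Z_\tau|\le e^{26L}(\log k)^C$, $n\ge k/L$ and $u\le k^{-3/4}$. The variance and conclusion steps in the proof of Theorem 3 now apply unchanged. Rescaling $\varepsilon$ completes the proof. ∎

### Proof for Corollary 2

Given a sample $i\sim p$, output $(2i,+1)$ or $(2i+1,-1)$ with equal probability. The cumulative label sum is $p_i/2$ after the point $2i$, and zero after $2i+1$. An interval therefore has positive label sum only if its last support point is some $2i$, and the sum is then at most $p_i/2$.

Let $m_k$ be the sum of the $k$ largest probabilities. The largest label sum of $k$ disjoint intervals is $m_k/2$, attained by single points. The error of a classifier is $1/2$ minus the label sum of its positive region, so $\mathrm{opt}_k=(1-m_k)/2$. The distance from $p$ to the distributions with at most $k$ support points is $1-m_k$. Apply Theorem 3 with accuracy $\varepsilon/2$. ∎

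## B Discussion

**The remaining factor.** The factor $\ell^6$ comes entirely from Lemma 6. We do not know whether any part of it is necessary. For $\varepsilon<k^{-1/20}$ we prove no improvement over the plug-in bound.

**General pieces.** Lemma 2 uses the fact that the state at a cut is a single clipped number. We have no analogue for richer pieces, and we do not claim that the dependence on $d$ and $\varepsilon$ in Theorem 5 is optimal.

**Constants.** Our results concern the order of the sample complexity. The constants are very large, and a practical estimator would need better kernels.
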